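# A Tight Width–Depth Hierarchy for Testing Hamiltonian $k$-Locality when $k\gtrsim\log(1/\varepsilon)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bluhm, Caro and Oufkir test whether a traceless $n$-qubit Hamiltonian of operator norm at most one is $k$-local, or $\varepsilon$-far from $k$-local in normalized Frobenius norm. They use $O(\varepsilon^{-4})$ single-query experiments and total evolution time $O(\varepsilon^{-3})$. We prove that both exponents are optimal for incoherent testers, even with adaptivity and ancillas, when $\varepsilon$ is small and $130\log_2(1/\varepsilon)\le k\le n/2$.

This is the first level of an infinite hierarchy, which we determine in the same range. Suppose that each experiment makes $\ell$ rounds of $w$ parallel queries, with times fixed when it starts, and that only classical information passes between experiments. For fixed $w,\ell$ and $r=(w+1)^\ell-1$, the optimal number of experiments is $\Theta(\varepsilon^{-2-2/r})$ and the optimal total evolution time is $\Theta(\varepsilon^{-2-1/r})$. The upper bounds use only uncontrolled forward evolution. The lower bounds also allow controlled and time-reversed evolution.

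## 1 Introduction

The simplest way to probe unknown quantum dynamics is to prepare a state, wait, and measure. Bluhm, Caro and Oufkir [BCO26] showed that such experiments suffice to test whether a Hamiltonian is local. Their tester runs $O(\varepsilon^{-4})$ experiments with total evolution time $O(\varepsilon^{-3})$, whereas shot noise alone would suggest $\varepsilon^{-2}$. The loss comes from the expansion $e^{-\mathrm itH}=\mathbb I-\mathrm itH-t^2H^2/2+\cdots$. The square of a local Hamiltonian need not be local, so it masks a non-local part of size $\varepsilon$ unless $t\lesssim\varepsilon$.

Kallaugher and Liang [KL25] reduced the time to $O(\varepsilon^{-2})$, which is optimal without time reversal [ELZ26, ACC+26]. Each of their experiments, however, stays coherent over about $1/\varepsilon$ queries. This leaves open whether the exponents of [BCO26] are inherent to simple experiments, and how much a few coherent queries can help. We answer both questions when the locality is at least a constant multiple of $\log(1/\varepsilon)$.

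### 1.1 Problem statement: Locality testing with bounded width and depth

Write $\|A\|_F=(\mathrm{Tr}[A^\dagger A]/2^n)^{1/2}$. A Hamiltonian is *$k$-local* if its Pauli expansion contains only strings of weight at most $k$.

**Definition 1.1** (Locality testing [BCO26]). We are given time evolution access to an $n$-qubit Hamiltonian $H$ with $\mathrm{Tr}[H]=0$ and $\|H\|_\infty\le1$. We must decide, with success probability at least $2/3$, whether $H$ is $k$-local or $\|H-\tilde H\|_F\ge\varepsilon$ for all $k$-local $\tilde H$.

A *$(w,\ell)$-tester* runs an adaptively chosen sequence of experiments and keeps only classical information between them. Each experiment has $\ell$ rounds of $w$ parallel queries, with arbitrary ancillas and arbitrary operations between rounds. Its evolution times are fixed when it starts. The $(1,1)$-testers are the adaptive, ancilla-assisted incoherent strategies of [BCO26]. Section 2.2 gives the formal definition.

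### 1.2 Main results

Throughout, $w$ and $\ell$ are fixed, hidden constants may depend on them, and
$$r=(w+1)^\ell-1 .$$

**Theorem 1.2** (Lower bound; see Theorem 3.1). *Let $\varepsilon$ be sufficiently small and $130\log_2(1/\varepsilon)\le k\le n/2$. Every $(w,\ell)$-tester for $k$-locality needs $\Omega(\varepsilon^{-2-2/r})$ experiments and total evolution time $\Omega(\varepsilon^{-2-1/r})$. This holds even with controlled and time-reversed queries.*

For $w=\ell=1$ the bounds are $\Omega(\varepsilon^{-4})$ and $\Omega(\varepsilon^{-3})$. The non-adaptive, ancilla-free tester of [BCO26] attains both when $(3n)^{k+1}\le(2^n+1)\varepsilon^4/144$. Wherever the two results apply, adaptivity and ancillas therefore improve that tester by at most a constant factor. An example is $\varepsilon=1/n$ and $k=\lceil130\log_2n\rceil$, for large $n$.

Every other level is attained as well.

**Theorem 1.3** (Upper bound; see Theorem 4.1). *For all $n$, $k$ and $\varepsilon\in(0,1)$, there is a $(w,\ell)$-tester for $k$-locality with $O(\varepsilon^{-2-2/r})$ experiments and total evolution time $O(\varepsilon^{-2-1/r})$. It uses only uncontrolled forward evolution.*

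In the range of Theorem 1.2, the optimal costs are thus as follows.

| Queries per experiment | $r$ | Experiments | Evolution time |
|---|---|---|---|
| one | $1$ | $\varepsilon^{-4}$ | $\varepsilon^{-3}$ |
| two in parallel | $2$ | $\varepsilon^{-3}$ | $\varepsilon^{-5/2}$ |
| two in sequence | $3$ | $\varepsilon^{-8/3}$ | $\varepsilon^{-7/3}$ |
| $q$ in parallel | $q$ | $\varepsilon^{-2-2/q}$ | $\varepsilon^{-2-1/q}$ |
| $q$ in sequence | $2^q-1$ | $\varepsilon^{-2-2/(2^q-1)}$ | $\varepsilon^{-2-1/(2^q-1)}$ |

In this range, every increase of width or depth gives a polynomial saving, and $q$ sequential queries are worth $2^q-1$ parallel ones. No fixed width and depth reach time $O(\varepsilon^{-2})$. Time reversal permits time $O(\varepsilon^{-1})$ at unbounded depth [KL25], yet it changes none of these exponents.

### 1.3 Related work

**Hamiltonian locality testing.** Testers based on Bell sampling appear in [ADE25, KL25, KK26]. The forward-only tester of [KL25] makes $O(\varepsilon^{-3})$ queries, which Theorem 1.3 improves already at depth two. The best previous time lower bound that we know of for Definition 1.1 is $\Omega(\varepsilon^{-2})$, for all forward-only testers [ELZ26, ACC+26].

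Those proofs take $H=0$ as the local instance. That choice cannot give more, since time $O(\varepsilon^{-2})$ suffices to distinguish $H=0$ from $\|H\|_F\ge\varepsilon$. Our local instances are random as well, and their higher powers conceal the non-local part. We share three ingredients with Allen et al. [ACC+26]: a sparse random perturbation, a sum over paths indexed by partial sums of the query times, and the Efron–Stein decomposition.

**Limited coherence.** Dutkiewicz, O'Brien and Schuster [DOS24] prove $\Omega(\varepsilon^{-2})$ bounds for learning certain Hamiltonians with boundedly many control operations. For quantum states, hierarchies in the number of jointly measured copies appear in [CCHL21b, NTGK25, YLD25]. There, the separating task is chosen according to the number of copies. Here a single problem has a different precision exponent for every $r$.

**Finite differences.** Linear combinations of time evolutions were used to approximate $H$ in [Zha25, KK26]. Our upper bound follows this idea. The new point is to obtain order $r$ from only $w\ell$ uncontrolled queries.

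### 1.4 Techniques and proof overview

A system passes through at most one query in each round. It can therefore accumulate at most $r$ different non-zero total times. Both bounds rest on this count.

**Lower bound.** We arrange eigenvalues in a large table, so that the Hamiltonian is local exactly when every row sums to zero. Each row is sampled from its own random distribution. In a far instance, a fraction $\Theta(\varepsilon^2)$ of these distributions have non-zero mean.

A Haar-random unitary hides the row basis, as in [BCL20, BCO26]. This stops parallel queries from meeting in one row. It also makes earlier experiments almost useless for aiming later ones.

One experiment then probes a row distribution essentially through its characteristic function at $r$ frequencies. At frequencies above a threshold $\theta$, we imitate a change of the mean by changes of higher moments, using coefficients of size $\theta^{-r}$. Frequencies below $\theta$ carry amplitude only $O(\theta)$. Balancing the two effects at $\theta\approx\varepsilon^{1/r}$ gives squared Hellinger distance $O(\varepsilon^{2+2/r})$ per experiment.

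**Upper bound.** We route half of a maximally entangled state through the queries in superposition, so that it evolves for times $t,2t,\dots,rt$. Interference cancels the orders $2,\dots,r$ of the Taylor series, which allows $t\approx\varepsilon^{1/r}$. Unused queries act on dummy systems, whose effect is removed by a calibration stage.

### 1.5 Directions for future work

Our lower bound does not cover $k=o(\log(1/\varepsilon))$, and we have not optimized the constant $130$. Some condition relating size and precision is necessary, because for fixed $n$ process tomography needs only $O(\varepsilon^{-2})$ single-query experiments. We also do not treat widths and depths that grow with $1/\varepsilon$, or query times chosen in the middle of an experiment. A tight version for tolerant testing would be of interest too.

## 2 Preliminaries

### 2.1 Notation and basic facts

We set $q=w\ell$. The letter $C$ denotes constants that depend only on $w$ and $\ell$ and may change from line to line. Operators on $L^2$ spaces act componentwise on vector-valued functions, which preserves their norm.

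For non-negative vectors, let $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. For probability vectors, $\mathrm{TV}\le\mathrm{Hel}$. Let $\{\Lambda_y\}$ be a projective measurement and let $\psi,\psi'$ be jointly distributed random vectors. The triangle inequality in $L^2$ gives
$$\mathrm{Hel}\big((\mathbb E\|\Lambda_y\psi\|^2)_y,(\mathbb E\|\Lambda_y\psi'\|^2)_y\big)^2\le\mathbb E\|\psi-\psi'\|^2. \tag{1}$$

We use the following standard facts.

* **Efron–Stein decomposition** [OD14, Chapter 8]. The space $L^2(\pi^{\otimes D})$ is the orthogonal sum, over $X\subseteq[D]$, of the spaces $L^2_0(\pi)^{\otimes X}$. Here $L_0^2$ denotes the mean-zero functions. The components with $|X|\le q$ form the closed span $L^2_{\le q}$ of the functions of at most $q$ coordinates.
* **Markov's polynomial inequality.** A Hilbert-space-valued polynomial of degree at most $q$ and norm at most $1$ on $[0,1]$ has derivative of norm at most $2q^2$ there.
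* **Concentration.** Call $f$ *$b$-subgaussian* if $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$. A function of a Haar unitary in $U(D)$ that is $b$-Lipschitz in the Hilbert–Schmidt norm is $O(b/\sqrt D)$-subgaussian [MM13, Corollary 17]. By McDiarmid's inequality, so is a function of $D$ independent variables that changes by at most $b/D$ when one variable changes.
* **Change of measure.** If $f$ is $b$-subgaussian under $\mu$, the Donsker–Varadhan formula gives $|\mathbb E_{\mu'}f-\mathbb E_\mu f|\le b\sqrt{2\,\mathrm{KL}(\mu'\|\mu)}$.

The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $f$ be a symmetric function of $D\ge2q$ arguments with $|f|\le b$. Suppose that $f$ is a sum of functions of at most $2q$ arguments each. Then there is a function $\kappa$ with $|\kappa|\le Cb$ such that $f(h_1,\dots,h_D)$ is the average of $\kappa(h_{x_1},\dots,h_{x_{2q}})$ over distinct $x_1,\dots,x_{2q}$. In particular, changing one argument changes $f$ by at most $Cb/D$.*

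### 2.2 Types of strategies

A *$(w,\ell)$-experiment* acts on $w$ registers of $n$ qubits and a finite-dimensional ancilla. It prepares a state and then runs $\ell$ rounds. In each round, every register receives one query $e^{-\mathrm it_jH}$ with $t_j\ge0$. We number the queries $j=1,\dots,q$ round by round. Arbitrary channels act between rounds, and a measurement with finitely many outcomes ends the experiment.

In an *extended* experiment, times may be negative and each query may be controlled by an ancilla qubit. The *duration* of an experiment is $\tau=\sum_j|t_j|$, and we write $\bar\tau=\min(1,\tau)$. By enlarging the ancilla, we may assume a pure input, unitary channels and a projective measurement $\{\Lambda_y\}$.

A *tester* chooses each experiment, including its times, from a random seed and the earlier outcomes. It has cost $(N,T)$ if every run contains at most $N$ experiments of total duration at most $T$. By aborting when the budget would be exceeded, we may assume this for every sequence of outcomes. On every run,
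$$\sum_{\text{experiments}}\bar\tau\le\Sigma:=\min(N,T).$$

## 3 Lower bounds for Hamiltonian locality testing

**Theorem 3.1.** *For all $w,\ell\ge1$ there are $c,\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$ and $130\log_2(1/\varepsilon)\le k\le n/2$. Every tester for $k$-locality that uses extended $(w,\ell)$-experiments has*
$$N\ge c\,\varepsilon^{-2-2/r}\qquad\text{and}\qquad T\ge c\,\varepsilon^{-2-1/r}.$$

Let $m$ be the least multiple of $6$ with $m\ge25\log_2(1/\varepsilon)$, and let $D=2^m\ge\varepsilon^{-25}$. For $\varepsilon\le2^{-6}$ we have $5m\le k$ and $m+k+1\le n$. We identify $[D]$ with $\{0,1\}^m$.

### 3.1 The hard instances

**From tables to Hamiltonians.** There is a linear code $\mathcal C\subseteq\mathbb F_2^{k+1}$ of dimension $m+1$ and minimum distance greater than $m$ that contains the all-ones word $\mathbf 1$. To construct it, start from $\{0,\mathbf 1\}$. While the dimension is at most $m$, the balls of radius $m$ around codewords cover at most $2^m2^{0.73(k+1)}<2^{k+1}$ words, since the binary entropy of $1/5$ is below $0.73$. So an uncovered word can be added to the basis.

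Let $\mathbf 1,a_1,\dots,a_m$ be a basis of $\mathcal C$. For $z\in\{0,1\}^m$, define mutually orthogonal projectors on $k+1$ qubits by
$$P_z=\frac{\mathbb I+Z^{\mathbf 1}}2\prod_{i=1}^m\frac{\mathbb I+(-1)^{z_i}Z^{a_i}}2=\frac1{2D}\sum_{a\in\mathcal C}\pm Z^a .$$
The sign is $+$ for $a=0$ and $a=\mathbf 1$. For $V\in U(D)$ and a table $h\in[-1,1]^{D\times D}$, put
$$H(V,h)=\sum_{x,z}h_{xz}\,V|x\rangle\langle x|V^\dagger\otimes P_z ,$$
tensored with the identity on the remaining qubits. Write $h_x$ for row $x$ and $\bar h_x=\frac1D\sum_zh_{xz}$ for its average.

**Lemma 3.2.** *We have $\|H(V,h)\|_\infty\le1$ and $2^{-n}\mathrm{Tr}[H(V,h)]=\frac1{2D}\sum_x\bar h_x$. The squared distance of $H(V,h)$ from the $k$-local Hamiltonians is $\frac1{4D}\sum_x\bar h_x^2$.*

*Proof.* The first two claims follow from the definition. If $a\in\mathcal C$ and $a\ne\mathbf 1$, then $a+\mathbf 1$ is a non-zero codeword, so $|a|\le k-m$. The terms containing $Z^a$ are then $k$-local, whatever they do on the first $m$ qubits. The remaining term is $\frac12V\,\mathrm{diag}(\bar h_x)V^\dagger\otimes Z^{\mathbf 1}$, and all its Pauli strings have weight above $k$. ∎

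**Random rows.** Let $J=[-\frac12,\frac12]$. Fix a smooth probability density $\beta$ supported in the interior of $J$. For $g\in\mathbb R^{r+1}$, define on $J$
$$\pi_g=1+\sum_{a=1}^{r+1}(-1)^ag_a\,\beta^{(a)} .$$
Fix $\gamma\in(0,\frac12]$, depending only on $r$, such that $\frac12\le\pi_g\le\frac32$ whenever $\|g\|_\infty\le\gamma$. Integration by parts shows that $\pi_g$ is then a probability density with mean $g_1$. With $\hat f(\omega)=\int e^{-\mathrm i\omega u}f(u)\,du$, it also gives
$$\hat\pi_g(\omega)-\hat\pi_0(\omega)=\hat\beta(\omega)\sum_{a=1}^{r+1}g_a(-\mathrm i\omega)^a,\qquad|\omega\hat\beta(\omega)|\le C\min(1,|\omega|). \tag{2}$$

A random row is produced by choosing $g$ and then drawing $v\in J^D$ from $\pi_g^{\otimes D}$. We keep $g$ as part of the sample and define the following laws of $(g,v)$.

* Under $\mu_0$, the vector $g$ is uniform in $G_0=\{0\}\times[-\gamma,\gamma]^r$.
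* Under $\nu_\pm$, it equals $g^\pm=(\pm\gamma,0,\dots,0)$.
* Finally, $\nu=\frac12(\nu_++\nu_-)$ and $\mu_s=(1-s)\mu_0+s\nu$.

The *$s$-ensemble* is $H(V,h)$ with $V$ Haar-random and the rows drawn independently from $\mu_s$. We will compare $s=0$ with
$$s=\delta:=16\varepsilon^2/\gamma^2,$$
which is at most $\frac12$ for small $\varepsilon$. These ensembles satisfy the promise only approximately. We repair this in Section 3.4.

### 3.2 A single experiment

Fix an extended experiment, and let $p_s$ be its outcome distribution averaged over the $s$-ensemble. This subsection proves the following bound.

**Proposition 3.3.** $\mathrm{Hel}(p_0,p_\delta)^2\le C\min\{\delta\bar\tau^2,\ \delta^{1+1/r}\}$.

For fixed $V$, query $j$ has the form
$$O_j(h)=E_{j,\perp}+\sum_{x,z}e^{-\mathrm it_jh_{xz}}E_{j,xz}.$$
Here $E_{j,xz}$ is $V|x\rangle\langle x|V^\dagger\otimes P_z$ on the queried register, times $|1\rangle\langle1|$ on the control if there is one. The projector $E_{j,\perp}$ is the complement of their sum. Put $E_{j,x}=\sum_zE_{j,xz}$. The final state is
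$$\psi(h)=W_qO_q(h)\cdots W_1O_1(h)W_0\,\psi_{\rm in}, \tag{3}$$
where $W_j=\mathbb I$ between queries of the same round.

We start with the hybrid argument of [BBBV97].

**Lemma 3.4.** *Fix $V$ and $h$. Let $h'\in[-1,1]^{D\times D}$ be random, with $\Pr[h'_{xz}\ne h_{xz}]\le\eta$ for all $x,z$. Then $\mathbb E\|\psi(h')-\psi(h)\|^2\le4q^2\eta\bar\tau^2$.*

*Proof.* Let $\psi^{(j)}$ be the state just before query $j$ under $h$. Telescoping gives $\|\psi(h')-\psi(h)\|\le\sum_j\|(O_j(h')-O_j(h))\psi^{(j)}\|$. The square of term $j$ is at most $4\bar\tau^2\sum_{x,z}\mathbf 1[h'_{xz}\ne h_{xz}]\,\|E_{j,xz}\psi^{(j)}\|^2$. Apply Cauchy–Schwarz and take expectations. ∎

#### Parallel queries rarely meet

Let $K$ project onto the states in which the $w$ registers have pairwise distinct labels $x$ in the basis $V|x\rangle$. Let $\varphi(h)$ be the vector obtained by inserting $K$ before every round. It has the form (3), with contractions $W_j$ that do not depend on $h$.

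**Lemma 3.5.** *In every $s$-ensemble, $\mathbb E\|\psi-\varphi\|^2\le CD^{-1/2}$.*

*Proof.* Telescoping bounds $\|\psi-\varphi\|$ by the sum, over rounds, of $\|(\mathbb I-K)\psi'\|$, where $\psi'$ is the unmodified state before that round. Moreover $\mathbb I-K\le\sum_{a<b}K_{ab}$, where $K_{ab}=\sum_x(V|x\rangle\langle x|V^\dagger)^{\otimes2}$ acts on registers $a$ and $b$. It therefore suffices to bound the mean of
$$f(h)=\mathbb E_V\|K_{ab}\psi'\|^2 .$$
By Haar invariance, $f$ is symmetric in the rows. Expanding the queries shows that it is a sum of functions of at most $2q$ rows.

In the spirit of Zhandry's small-range distributions [Zhd12], let $\tilde h$ consist of $\sqrt D$ independent rows, each repeated $\sqrt D$ times. Except with probability $CD^{-1/2}$, a random tuple of $2q$ distinct indices meets each group of repeated rows at most once. Lemma 2.1 gives $|\mathbb Ef(h)-\mathbb Ef(\tilde h)|\le CD^{-1/2}$.

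Now multiply $V$ on the right by a block-diagonal unitary with an independent Haar block for each group. This changes neither the law of $V$ nor the operator $H(V,\tilde h)$, so $\psi'$ is unchanged. Averaging $K_{ab}$ over the blocks gives $(\mathbb I+\mathrm{SWAP})/(\sqrt D+1)$ on the tensor square of each block and zero elsewhere. Hence $f(\tilde h)\le2D^{-1/2}$. ∎

Let $\mathcal B$ be the family of non-empty sets of queries that contain at most one query from each round. Then $|\mathcal B|=r$. For any set $B$ of queries, put $\omega_B=\sum_{j\in B}t_j$.

Expanding all queries, with $h_\perp=0$, gives a sum over paths $\mathbf p\in([D]^2\cup\{\perp\})^q$:
$$\varphi(h)=\sum_{\mathbf p}\varphi_{\mathbf p}\prod_{j=1}^qe^{-\mathrm it_jh_{p_j}},\qquad\varphi_{\mathbf p}=W_qE_{q,p_q}\cdots W_1E_{1,p_1}W_0\psi_{\rm in}. \tag{4}$$
Because of $K$, the vector $\varphi_{\mathbf p}$ vanishes if two queries of one round visit the same row. On every contributing path, the set of queries that visit a given entry is therefore empty or belongs to $\mathcal B$.

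#### One row

Consider polynomials $\Phi$ in variables $u_{z,B}$, for $z\in[D]$ and $B\in\mathcal B$, whose coefficients are vectors in the state space. Call $\Phi$ *admissible* if each monomial has degree at most $q$ and contains at most one factor with any given $z$.

For $v\in J^D$ and $\Delta\in\mathbb C^{\mathcal B}$, let $\Psi_\Delta(v)$ be the value of $\Phi$ at $u_{z,B}=e^{-\mathrm i\omega_Bv_z}+\Delta_B$. We call $F=\Psi_0$ the *function of* $\Phi$ and set
$$[\Phi]=\sup\{\|\Psi_\Delta(v)\|:v\in J^D,\ \|\Delta\|_\infty\le1\}.$$

The next lemma is the core of the proof. It reconstructs $F$ on rows of non-zero mean from $F$ on rows of mean zero, and the pieces that are expensive to reconstruct are small.

**Lemma 3.6.** *Fix a sign $\pm$. There are at most $C$ operators $L_\alpha:L^2(\mu_0)\to L^2(\nu_\pm)$ and numbers $\theta_\alpha\in(0,1]$ such that, for every admissible $\Phi$ with function $F$,*
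$$F=\sum_\alpha L_\alpha F\ \text{ in }L^2(\nu_\pm),\qquad\|L_\alpha\|\le C\theta_\alpha^{-r},\qquad\|L_\alpha F\|\le C\theta_\alpha[\Phi]. \tag{5}$$

*Proof. Step 1: moving to a common measure.* For $\|g\|_\infty\le\gamma$, define $R_g:L^2(\pi_g)\to L^2(\pi_0)$ by
$$R_gf=f-\mathbb E_{\pi_0}f+\mathbb E_{\pi_g}f .$$
This map fixes constants and sends $L_0^2(\pi_g)$ bijectively to $L^2_0(\pi_0)$. Variances under $\pi_g$ and $\pi_0$ differ by at most a factor $2$, so $R_g$ and its inverse have norm at most $\sqrt2$.

By the Efron–Stein decomposition, $R_g^{\otimes D}$ restricts to a bijection
$$\mathcal R_g:L^2_{\le q}(\pi_g^{\otimes D})\to L^2_{\le q}(\pi_0^{\otimes D}),\qquad\|\mathcal R_g\|,\|\mathcal R_g^{-1}\|\le2^{q/2}.$$
Each monomial of $\Phi$ uses each $z$ at most once. So (2) gives
$$\mathcal R_gF=\Psi_{\Delta(g)},\qquad\Delta(g)_B=\hat\beta(\omega_B)\sum_ag_a(-\mathrm i\omega_B)^a. \tag{6}$$
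We extend $\Delta(g)$ linearly to complex $g$.

*Step 2: imitating a change of the mean.* List the non-zero values among the $\omega_B$, $B\in\mathcal B$, as $\omega_1,\dots,\omega_{r'}$, in order of non-increasing absolute value. Here $r'\le r$. Put
$$\theta_i=\min(1,|\omega_i|),\qquad Q_i(\omega)=\frac{\omega^2}{\omega_i}\prod_{j<i}\Big(1-\frac\omega{\omega_j}\Big).$$
The sum $\sum_iQ_i(\omega)$ telescopes to $\omega-\omega\prod_{j\le r'}(1-\omega/\omega_j)$. It therefore equals $\omega$ at every $\omega_B$ with $B\in\mathcal B$.

The polynomial $Q_i$ has degree at most $r+1$ and no constant or linear term. Its coefficients have modulus at most $2^r\theta_i^{-r}$. Hence there is $b_i\in\{0\}\times\mathbb C^r$ with $\sum_a(b_i)_a(-\mathrm i\omega)^a=\mp\mathrm i\gamma\,Q_i(\omega)$. We claim that
$$\sum_i\Delta(b_i)=\Delta(g^\pm),\qquad\|b_i\|_\infty\le C\theta_i^{-r},\qquad\|\Delta(b_i)\|_\infty\le C\theta_i. \tag{7}$$
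Only the last bound remains to be checked. If $\omega_B$ is one of $\omega_1,\dots,\omega_{i-1}$, then $Q_i(\omega_B)=0$. Otherwise $|\omega_B|\le|\omega_i|$, so $|Q_i(\omega_B)|\le2^r|\omega_B|$, and (2) gives the bound.

*Step 3: Taylor expansion.* The map $g\mapsto\Psi_{\Delta(g)}$ is a polynomial of degree at most $q$. By (7), it takes the same value at $g^\pm$ and at $\sum_ib_i$. Thus $\Psi_{\Delta(g^\pm)}=\sum_\alpha\Psi^\alpha$, where $\alpha$ runs over sequences in $[r']^d$ with $0\le d\le q$ and
$$\Psi^\alpha=\frac1{d!}\,\partial_{b_{\alpha_1}}\cdots\partial_{b_{\alpha_d}}\Psi_{\Delta(g)}\Big|_{g=0}.$$
Let $\theta_\alpha=\theta_{\alpha_1}\cdots\theta_{\alpha_d}$. By Cauchy's estimates, the coefficients of $\Delta\mapsto\Psi_\Delta(v)$ have norm at most $[\Phi]$. The last bound in (7) then gives $\|\Psi^\alpha\|\le C\theta_\alpha[\Phi]$.

Every $b_i$ has first coordinate zero. So $\Psi^\alpha$ is also a linear combination of the coefficients of the restriction of $g\mapsto\Psi_{\Delta(g)}$ to $G_0$, with weights at most $C\theta_\alpha^{-r}$. Each coefficient of a polynomial of degree at most $q$ on $G_0$ is its integral against a fixed bounded function. Therefore
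$$\Psi^\alpha=\mathbb E_{g\in G_0}\big[\lambda_\alpha(g)\,\Psi_{\Delta(g)}\big]$$
for a scalar function $\lambda_\alpha$ that is independent of $\Phi$ and satisfies $|\lambda_\alpha|\le C\theta_\alpha^{-r}$.

For $f\in L^2(\mu_0)$, let $f_g$ be the orthogonal projection of $f(g,\cdot)$ onto $L^2_{\le q}(\pi_g^{\otimes D})$, and define
$$L_\alpha f=\mathcal R_{g^\pm}^{-1}\,\mathbb E_{g\in G_0}\big[\lambda_\alpha(g)\,\mathcal R_gf_g\big].$$
Then $\|L_\alpha\|\le C\theta_\alpha^{-r}$. By (6), $L_\alpha F=\mathcal R_{g^\pm}^{-1}\Psi^\alpha$, which gives the other two claims. ∎

**Lemma 3.7.** *For each $s\in(0,\frac12]$ there is a bounded operator $A$ on $L^2(\mu_s)$ such that every admissible $\Phi$ with function $F$ satisfies*
$$\mathbb E_\nu\|F\|^2=\mathrm{Re}\,\mathbb E_{\mu_s}\langle F,AF\rangle,\qquad\|AF\|_{L^2(\mu_s)}\le Cs^{(1-r)/(2r)}[\Phi].$$

*Proof.* It suffices to treat $\nu_\pm$ and average the two operators. Let $\theta_*=s^{1/(2r)}$. Since $\mu_0\le2\mu_s$, we may regard each $L_\alpha$ as defined on $L^2(\mu_s)$. The restriction map $\iota:L^2(\mu_s)\to L^2(\nu_\pm)$ has norm at most $\sqrt{2/s}=\sqrt2\,\theta_*^{-r}$.

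Keep the $L_\alpha$ with $\theta_\alpha>\theta_*$, and replace all the others by
$$L_*=\iota-\sum_{\theta_\alpha>\theta_*}L_\alpha .$$
Since $L_*F$ is the sum of the discarded terms, the new family still satisfies (5). All its parameters are now at least $\theta_*$.

Expand $\mathbb E_{\nu_\pm}\|F\|^2=\sum_{\alpha,\alpha'}\mathrm{Re}\langle L_\alpha F,L_{\alpha'}F\rangle$. Each summand is symmetric in its two indices, so we may label them such that $\theta_\alpha\ge\theta_{\alpha'}$ and write it as $\mathrm{Re}\langle F,L_\alpha^\dagger L_{\alpha'}F\rangle$. Let $A$ be the sum of the resulting operators $L_\alpha^\dagger L_{\alpha'}$. Each satisfies
$$\|L_\alpha^\dagger L_{\alpha'}F\|\le C\theta_\alpha^{-r}\theta_{\alpha'}[\Phi]\le C\theta_*^{1-r}[\Phi].\qquad∎$$

#### All rows

Fix $V$, a table $h\in J^{D\times D}$ and a row $x$. In (4), whenever a non-empty set $B$ is the set of queries visiting the entry $(x,z)$, replace their phases by $u_{z,B}$. This defines an admissible polynomial $\Phi_x$. Its function $F_x$ is $\varphi$, viewed as a function of row $x$ with the other rows fixed.

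Let $\varphi^{(j)}$ be the vector just before query $j$, and put $\sigma_x=\sum_j\|E_{j,x}\varphi^{(j)}\|^2$. Then $\sum_x\sigma_x\le q$.

**Lemma 3.8.** $[\Phi_x-\varphi(h)]^2\le C\sigma_x$.

*Proof.* Record a path by $\mathbf z\in([D]\cup\{*\})^q$, where $z_j=z$ if query $j$ visits $(x,z)$ and $z_j=*$ if it does not visit row $x$. Call a function of $\mathbf z$ *simple* if it has the form $\prod_jd_j(z_j)$ with $|d_j|\le1$ and $d_j(*)=1$.

Replacing the phases from row $x$ in (4) by a simple function replaces each $O_j$ by a contraction that differs from it only on the range of $E_{j,x}$. By telescoping, the resulting vector is within $2\sum_j\|E_{j,x}\varphi^{(j)}\|\le2\sqrt{q\sigma_x}$ of $\varphi(h)$.

The vector $\Psi_\Delta(v)$ results from replacing those phases by
$$\Gamma(\mathbf z)=\prod_{B}\Big(\prod_{j\in B}e^{-\mathrm it_jv_{z_j}}+\Delta_B\Big).$$
Here $B$ runs over the classes of indices with equal $z_j\ne*$, and we set $\Delta_B=0$ for $B\notin\mathcal B$. Summing over the possible equality patterns writes $\Gamma$ as a polynomial, with at most $C$ terms and coefficients at most $C$, in the functions
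$$e^{-\mathrm it_jv_{z_j}}\ \ (\text{with }v_*=0),\qquad\mathbf 1[z_j=*],\qquad\mathbf 1[z_j=z_{j'}].$$
The first two are simple. The third is an average of simple functions: it equals $\mathbb E[\zeta_{z_j}\zeta_{z_{j'}}]$ for independent uniform signs $\zeta_z$ and $\zeta_*=1$.

Products of simple functions are simple. So $\Gamma$ is a linear combination of simple functions with total absolute weight at most $C$. Evaluating at $(*,\dots,*)$ shows that the weights sum to one. Hence $\|\Psi_\Delta(v)-\varphi(h)\|\le C\sqrt{\sigma_x}$. ∎

*Proof of Proposition 3.3.* Draw $h$ from the $0$-ensemble and resample each row from $\nu$ independently with probability $\delta$. Lemma 3.4 and (1) give the bound $C\delta\bar\tau^2$.

For the other bound, put $\tilde p_s(y)=\mathbb E\|\Lambda_y\varphi\|^2$, with the expectation over the $s$-ensemble. We bound the Fisher information of this family through a vector $\chi$, in the manner of the purification bounds of quantum metrology [FI08]. Fix $s\in(0,\frac12]$. Since $\frac{d}{ds}\mu_s=(\nu-\mu_s)/(1-s)$,
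$$(1-s)\,\tilde p_s'(y)=\sum_x\mathbb E\big[\mathbb E_\nu\|\Lambda_yF_x\|^2-\mathbb E_{\mu_s}\|\Lambda_yF_x\|^2\big].$$
The inner expectations are over row $x$. The outer one is over $V$ and the other rows.

With $A$ and the expectations acting on row $x$, define
$$F_x^\circ=F_x-\mathbb E_{\mu_s}F_x,\qquad e_x=\mathbb E_\nu F^\circ_x,\qquad\xi_x=(A-\mathbb I)F_x^\circ-\mathbb E_{\mu_s}(A-\mathbb I)F_x^\circ .$$
Both $F_x^\circ$ and $\Lambda_yF_x^\circ$ are functions of admissible polynomials, and $A$ commutes with $\Lambda_y$. By Lemma 3.7, the bracket equals
$$2\,\mathrm{Re}\langle\Lambda_y\mathbb E_{\mu_s}F_x,e_x\rangle+\mathbb E_\nu\|\Lambda_yF_x^\circ\|^2-\mathbb E_{\mu_s}\|\Lambda_yF_x^\circ\|^2=\mathrm{Re}\,\mathbb E_{\mu_s}\langle\Lambda_yF_x,\,2e_x+\xi_x\rangle .$$
Therefore
$$(1-s)\,\tilde p'_s(y)=\mathrm{Re}\,\mathbb E\langle\Lambda_y\varphi,\chi\rangle,\qquad\chi=2\sum_xe_x+\sum_x\xi_x. \tag{8}$$

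To bound the first sum, fix $V$ and $h$, and resample each row from $\nu$ independently with probability $p$. By (4), the mean of $\varphi$ is a polynomial in $p$ of degree at most $q$, and its norm is at most $1$. Its derivative at $0$ is $\sum_x(\mathbb E_\nu F_x-\varphi(h))$. By Markov's inequality this has norm at most $2q^2$. The same holds with $\mu_s$ in place of $\nu$, so $\|\sum_xe_x\|\le4q^2$.

For the second sum, note that $\xi_x$ has mean zero in row $x$. By (4), it is also a sum of functions of row $x$ and at most $q-1$ other rows. For fixed $V$, its Efron–Stein components are thus indexed by sets $X\ni x$ with $|X|\le q$. Cauchy–Schwarz within each component gives
$$\mathbb E\Big\|\sum_x\xi_x\Big\|^2\le q\sum_x\mathbb E\|\xi_x\|^2 .$$
The polynomial of $F_x^\circ$ satisfies $[\Phi_x-\mathbb E_{\mu_s}F_x]\le2[\Phi_x-\varphi(h)]$. Lemmas 3.7 and 3.8 then give $\mathbb E\|\xi_x\|^2\le Cs^{(1-r)/r}\,\mathbb E\sigma_x$. Since $\sum_x\sigma_x\le q$, we conclude that $\mathbb E\|\chi\|^2\le Cs^{(1-r)/r}$.

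By (8), $|\tilde p'_s(y)|\le2\sqrt{\tilde p_s(y)\,\mathbb E\|\Lambda_y\chi\|^2}$. Each $\tilde p_s(y)$ is a non-negative polynomial in $s$. So the curve $s\mapsto\sqrt{\tilde p_s}$ is absolutely continuous, with speed at most $(\mathbb E\|\chi\|^2)^{1/2}$ almost everywhere. Hence
$$\mathrm{Hel}(\tilde p_0,\tilde p_\delta)\le C\int_0^\delta s^{(1-r)/(2r)}\,ds\le C\delta^{(r+1)/(2r)}.$$
Finally, Lemma 3.5 and (1) give $\mathrm{Hel}(p_s,\tilde p_s)^2\le CD^{-1/2}\le C\delta^2$. The triangle inequality completes the proof. ∎

### 3.3 Adaptive sequences of experiments

Let $\mathbb P_s$ be the law of the tester's transcript, including its seed, when one Hamiltonian is drawn from the $s$-ensemble and used throughout. Let $\mathbb Q_s$ be the law when a new Hamiltonian is drawn for every experiment.

Comparisons of this kind are known for Haar-random unitaries [ACQ22, CCHL21a, AGL25]. We need one whose error depends only on $\Sigma$, because a tester may run arbitrarily many very short experiments. The proof bounds bias by information, as in [RZ16].

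**Lemma 3.9.** $\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le C\,\Sigma^{3/2}\sqrt{m/D}$.

*Proof.* Fix the seed, and pad every run to $N$ experiments with trivial ones of duration zero. Write $\Theta=(V,h)$.

*Concentration.* Fix an experiment and a set of outcomes, and let $f(\Theta)$ be its probability. For fixed $h$, the operator $O_j-\mathbb I$ is obtained by conjugating a fixed operator of norm at most $2\bar\tau$ with $V$. So $f$ is $C\bar\tau$-Lipschitz in $V$.

Let $f_0$ be the same probability for $H=0$. The function $h\mapsto\mathbb E_Vf-f_0$ is symmetric in the rows, bounded by $\bar\tau$, and a sum of functions of at most $2q$ rows. By Lemma 2.1, changing one row changes it by at most $C\bar\tau/D$. Applying the two concentration bounds in turn shows that $f$ is $C\bar\tau/\sqrt D$-subgaussian.

*Information.* As $\Theta$ varies, each $O_j$ stays in a linear space of dimension at most $D^3+1$ that contains $\mathbb I$. All final states therefore lie in a fixed space of dimension at most $(D^3+1)^q$. Each has squared overlap at least $1-\bar\tau^2$ with the final state for $H=0$.

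The binary entropy of $p$ is at most $2\sqrt p$, so any mixture of these states has entropy at most $2\bar\tau+Cm\bar\tau^2$. By Holevo's bound, one outcome carries at most $Cm\bar\tau$ information about $\Theta$, for any prior. By the chain rule, the whole transcript carries at most $Cm\Sigma$.

*Comparison.* Let $\mathrm{KL}_i$ be the relative entropy of the posterior of $\Theta$ after $i$ experiments with respect to the prior. Let $\tau_i$ be the duration of experiment $i$. All expectations below are under $\mathbb P_s$. We have just shown that $\mathbb E\,\mathrm{KL}_N\le Cm\Sigma$.

Given the past, the laws of outcome $i$ under $\mathbb P_s$ and $\mathbb Q_s$ are averages over the posterior and the prior, respectively. By change of measure, they are within total variation distance $C\bar\tau_i\sqrt{\mathrm{KL}_{i-1}/D}$. Summing over $i$ and using Cauchy–Schwarz,
$$\mathrm{TV}(\mathbb P_s,\mathbb Q_s)\le\frac C{\sqrt D}\Big(\Sigma\cdot\mathbb E\sum_i\bar\tau_i\,\mathrm{KL}_{i-1}\Big)^{1/2}.$$
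By convexity, $\mathrm{KL}_{i-1}$ is at most the conditional expectation of $\mathrm{KL}_N$ given the first $i-1$ outcomes. Those outcomes determine $\bar\tau_i$. Thus $\mathbb E\sum_i\bar\tau_i\mathrm{KL}_{i-1}\le\Sigma\,\mathbb E\,\mathrm{KL}_N\le Cm\Sigma^2$. ∎

### 3.4 Proof of Theorem 3.1

Suppose that a correct tester has $N\le c\,\varepsilon^{-2-2/r}$ or $T\le c\,\varepsilon^{-2-1/r}$, where $c\le1$. In either case $\Sigma\le\varepsilon^{-4}$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $n$, $k$ and the tester.

**The tester must distinguish the ensembles.** Let $\rho_x\in\{0,\pm\gamma\}$ be the parameter $g_1$ of row $x$. Put $\bar\rho=\frac1D\sum_x\rho_x$ and $\eta=D^{-1/3}$. By Hoeffding's inequality and a union bound, the following hold with probability $1-o(1)$:

* $|\bar h_x-\rho_x|\le\eta/4$ for all $x$, and $|\bar\rho|\le\eta/4$;
* in the $\delta$-ensemble, at least $\delta D/2$ rows have $\rho_x\ne0$.

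On this event, choose $\eta D$ columns uniformly at random. Subtract $(\bar h_x-\rho_x+\bar\rho)/\eta$ from the entries of row $x$ in those columns. The new table $h'$ has entries in $[-1,1]$ and row averages $\rho_x-\bar\rho$.

By Lemma 3.2, $H(V,h')$ is traceless and has norm at most $1$. For $s=0$ it is exactly $k$-local. For $s=\delta$ its squared distance from the $k$-local Hamiltonians is at least $\frac14(\gamma^2\delta/2-\eta^2)\ge\varepsilon^2$. So the tester is correct on $H(V,h')$ with probability at least $2/3$.

Now compare the runs on $H(V,h)$ and $H(V,h')$ one experiment at a time, along a transcript drawn under $H(V,h)$. That transcript is independent of the chosen columns. By Lemma 3.4, the two transcript laws are at expected total variation distance at most $2q\sqrt\eta\,\Sigma\le2q\,\varepsilon^{1/6}$. Consequently
$$\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\ge\tfrac13-o(1). \tag{9}$$

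**The tester cannot distinguish them.** We have $\min\{\delta\tau^2,\delta^{1+1/r}\}\le\tau\delta^{1+1/(2r)}$. By Proposition 3.3, the squared Hellinger distances of the experiments along any run therefore sum to at most
$$\kappa:=C\min\{N\delta^{1+1/r},\ T\delta^{1+1/(2r)}\}\le Cc .$$
Choose $c$ so that $\kappa\le1/100$.

For a fixed seed, the sum over transcripts of $\sqrt{\mathbb Q_0\mathbb Q_\delta}$ is at least $1-\kappa/2$. This follows by induction on the number of experiments. If the first has squared Hellinger distance $\kappa_1$, the sum is at least $(1-\kappa_1/2)(1-(\kappa-\kappa_1)/2)\ge1-\kappa/2$. Hence $\mathrm{TV}(\mathbb Q_0,\mathbb Q_\delta)\le\sqrt\kappa\le1/10$.

Since $\Sigma\le\varepsilon^{-4}$ and $D\ge\varepsilon^{-25}$, Lemma 3.9 gives $\mathrm{TV}(\mathbb P_0,\mathbb P_\delta)\le1/10+o(1)$. This contradicts (9) for small $\varepsilon$. ∎

## 4 Upper bounds for Hamiltonian property testing

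As in [BCO26], the tester works for any set $S$ of allowed Pauli strings. Locality is the case $S=\{P:|P|\le k\}$.

**Theorem 4.1.** *Fix $w,\ell\ge1$. Let $S$ be any set of $n$-qubit Pauli strings and let $\varepsilon\in(0,1)$. Suppose that $\mathrm{Tr}[H]=0$ and $\|H\|_\infty\le1$. There is a $(w,\ell)$-tester that decides, with probability at least $2/3$, whether $H$ is supported on $S$ or is $\varepsilon$-far in $\|\cdot\|_F$ from all Hamiltonians supported on $S$. It uses only uncontrolled forward queries and has $N\le C\varepsilon^{-2-2/r}$ and $T\le C\varepsilon^{-2-1/r}$.*

*Proof.* Let $\Pi$ project operators onto the span of the Pauli strings outside $S\cup\{\mathbb I\}$. We must distinguish $\Pi H=0$ from $\|\Pi H\|_F\ge\varepsilon$. Set $t=(\eta\varepsilon)^{1/r}$, where $\eta>0$ is a small constant chosen below. Until that choice, all constants are independent of $\eta$.

**Finite differences.** Put $\phi(s)=2^{-n}\mathrm{Tr}[e^{-\mathrm isH}]$ and $G(s)=e^{-\mathrm isH}/\phi(s)$. Since $H$ is traceless, $|\phi(s)-1|\le e-2$ for complex $|s|\le1$. So $G$ is analytic on the unit disc and bounded there by an absolute constant. Moreover $G(0)=\mathbb I$ and $G'(0)=-\mathrm iH$.

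The weights $d_j=(-1)^{j-1}\binom rj/j$ satisfy $\sum_{j=1}^rd_jj=1$ and $\sum_{j=1}^rd_jj^a=0$ for $2\le a\le r$. Since $\Pi\mathbb I=0$, Cauchy's estimates give, for $rt\le\frac12$,
$$\Big\|\sum_{j=1}^rd_j\,\Pi G(jt)+\mathrm it\,\Pi H\Big\|_F\le Ct^{r+1},\qquad\|\Pi G(jt)\|_F\le Ct. \tag{10}$$

**The circuit.** Let $|\Omega\rangle$ be the maximally entangled state on two $n$-qubit registers. Write $|M\rangle=(M\otimes\mathbb I)|\Omega\rangle$, a vector of norm $\|M\|_F$. Prepare $q+1$ copies of $|\Omega\rangle$: one *probe*, and one *dummy* for each query.

An index register holds $j\in\{0,\dots,r\}$, with expansion $j=\sum_{i=1}^\ell j_i(w+1)^{i-1}$ in base $w+1$. Query $a\in[w]$ of round $i$ has time $t_{i,a}=a(w+1)^{i-1}t$. Swaps controlled by the index send the first half of the probe through this query if $j_i=a$. Otherwise they send the first half of that query's dummy through it. The queries themselves are uncontrolled.

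In branch $j$, the probe evolves for total time $jt$. Projecting all dummies onto $|\Omega\rangle$ at the end gives the map
$$|j\rangle\longmapsto b_j\,|j\rangle|G(jt)\rangle,\qquad b_j=\phi(jt)\prod_{(i,a):\,j_i\ne a}\phi(t_{i,a}).$$
For small $\eta$ we have $\frac12\le|b_j|\le1$.

**Calibration.** Start the index in $(|0\rangle+|j\rangle)/\sqrt2$. Since $\langle\Omega|G(s)\rangle=1$, the part of the output in which all $q+1$ pairs are in $|\Omega\rangle$ is $(b_0|0\rangle+b_j|j\rangle)/\sqrt2$. Measure the projector onto that part, times the Pauli $X$ or $Y$ on the span of $|0\rangle$ and $|j\rangle$. The two expectation values are the real and imaginary parts of $\lambda_j=\bar b_0b_j$.

With $C(\eta\varepsilon)^{-2}$ experiments we obtain estimates satisfying $|\hat\lambda_j-\lambda_j|\le\eta\varepsilon$ for all $j\in[r]$, with probability at least $0.9$. Assume this from now on. For $\eta\le\frac18$ it implies $\frac18\le|\hat\lambda_j|\le2$ and $|\lambda_j/\hat\lambda_j-1|\le8\eta\varepsilon$. If some $\hat\lambda_j$ is zero, calibration has failed and the tester answers arbitrarily.

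**The test.** Start the index in the state proportional to $\sum_{j=1}^r(d_j/\hat\lambda_j)|j\rangle$. Say that a *violation* occurs if all of the following are observed:

* the index is in the uniform superposition of $1,\dots,r$;
* every dummy is in $|\Omega\rangle$;
* a Bell measurement of the probe returns a Pauli string outside $S\cup\{\mathbb I\}$.

Put
$$M=\sum_{j=1}^rd_j\frac{\lambda_j}{\hat\lambda_j}\,\Pi G(jt).$$
The probability of a violation is $\|M\|_F^2\big/\big(r|b_0|^2\sum_j|d_j/\hat\lambda_j|^2\big)$. It lies between $c_1\|M\|_F^2$ and $C\|M\|_F^2$, for a constant $c_1\in(0,1]$. By (10) and $t^r=\eta\varepsilon$,
$$\|M+\mathrm it\,\Pi H\|_F\le C\eta\varepsilon t .$$

Repeat the experiment $\lceil8/(c_1\varepsilon^2t^2)\rceil$ times, and reject if any violation occurs. If $\Pi H=0$, a union bound shows that the tester rejects with probability at most $C\eta^2$. If $\|\Pi H\|_F\ge\varepsilon$ and $\eta$ is small, then $\|M\|_F\ge\varepsilon t/2$, and the tester accepts with probability at most $e^{-2}$. For a sufficiently small constant $\eta$, the total error, including calibration, is below $1/3$.

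**Complexity.** There are $O(\varepsilon^{-2}t^{-2})=O(\varepsilon^{-2-2/r})$ experiments. Each has duration at most $qrt=O(\varepsilon^{1/r})$. ∎

## References

[ACC+26] R. R. Allen, M. C. Caro, Y. Chen, T. Gur, A. Lowe. The power of time reversal in Hamiltonian property testing. arXiv:2610.04996.

[ACQ22] D. Aharonov, J. Cotler, X.-L. Qi. Quantum algorithmic measurement. arXiv:2101.04634.

[ADE25] S. Arunachalam, A. Dutt, F. Escudero Gutiérrez. Testing and learning structured quantum Hamiltonians. STOC 2025.

[AGL25] P. Ananth, A. Gulati, Y.-T. Lin. On the limitations of pseudorandom unitaries. arXiv:2509.24484.

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. SIAM J. Comput. 26, 1997.

[BCL20] S. Bubeck, S. Chen, J. Li. Entanglement is necessary for optimal quantum property testing. arXiv:2004.07869.

[BCO26] A. Bluhm, M. C. Caro, A. Oufkir. Hamiltonian property testing. Quantum, 2026. arXiv:2403.02968.

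[CCHL21a] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. arXiv:2111.05881.

[CCHL21b] S. Chen, J. Cotler, H.-Y. Huang, J. Li. A hierarchy for replica quantum advantage. arXiv:2111.05874.

[DOS24] A. Dutkiewicz, T. E. O'Brien, T. Schuster. The advantage of quantum control in many-body Hamiltonian learning. arXiv:2304.07172.

[ELZ26] F. Escudero Gutiérrez, J. Lee, S. Zur. Hamiltonian locality testing and certification do not achieve the Heisenberg limit. arXiv:2610.03205.

[FI08] A. Fujiwara, H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. J. Phys. A 41, 2008.

[KK26] A. Kale, J. Kallaugher. Hamiltonian property testing via block encoding. arXiv:2611.41431.

[KL25] J. Kallaugher, D. Liang. Hamiltonian locality testing via Trotterized postselection. TQC 2025. arXiv:2505.06478.

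[MM13] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab. 18, 2013.

[NTGK25] J. Nöller, V. T. Tran, M. Gachechiladze, R. Kueng. An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RZ16] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[YLD25] Q. Ye, Z. Liu, D.-L. Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000.

[Zha25] A. Zhao. Learning the structure of any Hamiltonian from minimal assumptions. STOC 2025.

[Zhd12] M. Zhandry. How to construct quantum random functions. FOCS 2012.

## A Deferred proofs

*Proof of Lemma 2.1.* Let $d=2q$. Averaging the given decomposition of $f$ over all permutations of the arguments yields the stated representation with a symmetric kernel $\kappa$.

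For any finitely supported probability measure $\lambda$, we have $\int\kappa\,d\lambda^{\otimes d}=\int f\,d\lambda^{\otimes D}$, which has modulus at most $b$. Writing $\delta_v$ for the point mass at $v$, the polarization identity reads
$$\kappa(v_1,\dots,v_d)=\frac1{d!}\sum_{X\subseteq[d]}(-1)^{d-|X|}\int\kappa\;d\Big(\sum_{i\in X}\delta_{v_i}\Big)^{\otimes d}.$$
Hence $|\kappa|\le(2d)^db/d!$. A given argument occurs in a fraction $d/D$ of the tuples, which proves the last claim. ∎
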